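# Estimating Individual Risk under Correlated Binary Potential Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a binary outcome, the fraction negatively affected (FNA) by a treatment is identified once the conditional Pearson correlation $\rho$ between the potential outcomes is specified. Sensitivity analyses vary $\rho$ and attach root-$n$ confidence intervals to the resulting curve. We ask how the choice of $\rho$ affects the accuracy that any estimator can reach. Suppose that the outcome regressions are Hölder functions of order $s$ of $d$ covariates and may come close to zero or one. For every $0<|\rho|<1$ compatible with the regressions, we show that the minimax error is of exact order $n^{-1/2}+\Delta_n$, where $\Delta_n=n^{-s/(s+d)}(\log n)^{-(s+2d)/(s+d)}$. Root-$n$ estimation is therefore possible if and only if $s\ge d$. In a randomized trial with uniform covariates, this is four times the smoothness needed at $\rho=0$. Without compatibility, the sensitivity curve at any $\rho<0$ has minimax error of exact order $\Delta_n^{1/2}$. This is slower than root-$n$ for every $s$, although the efficiency bound is uniformly bounded. The results hold for all $s>0$ and need no smoothness of the propensity score or the covariate density. We also give a modified one-step estimator that is asymptotically normal under a Hellinger rate condition.

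**Keywords:** Fraction Negatively Affected; Minimax Rate; Nonsmooth Functional; Sensitivity Analysis

## 1. Introduction

A treatment that helps on average can still hurt many of those who receive it. With a binary outcome, the size of this group is the fraction negatively affected (FNA). It depends on both potential outcomes of the same unit, so an experiment alone does not determine it. One can assume that the potential outcomes are independent given covariates (Shen et al., 2013), or report the Fréchet–Hoeffding bounds (Zhang et al., 2013; Kallus, 2022).

Wu, Ding, Geng and Liu (2024) connect these two approaches through the conditional correlation $\rho$ of the potential outcomes. They derive sharp bounds, summarize them by a curve $\rho\mapsto\beta_\rho$, and estimate the curve using efficient influence functions. Similar restrictions have since been used for prediction intervals (Bodik et al., 2025) and for noncompliance (Tian et al., 2026). In this literature, the choice of $\rho$ is treated as a matter of identification.

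We ask whether it also has a statistical price. The term that multiplies $\rho$ is the expected product of the two conditional standard deviations. A standard deviation is not a smooth function of a probability near zero or one, and such probabilities arise whenever some patients are almost sure to survive or to die. The efficiency bound gives no warning of this, because it stays bounded. On the other hand, a nonzero correlation forces the two standard deviations to be comparable, which might remove the difficulty. We show that it doubles the exponent in the rate but does not remove the difficulty.

The closest technical work concerns nonsmooth functionals, where polynomial approximation and moment matching are the basic tools (Lepski et al., 1999; Cai and Low, 2011; Wu and Yang, 2016). Han et al. (2020a) treat the Hellinger distance between discrete distributions. For the entropy of a density that may vanish, Han et al. (2020b) obtain the rate $n^{-1/2}+(n\log n)^{-s/(s+d)}$ over integrated Lipschitz balls with $s\le2$. For entropy over Hölder balls, Jiao et al. (2018) prove a lower bound of the same order as ours, and their upper bound, for $s\le 2$, exceeds it by a power of $\log n$. Our upper bounds have no logarithmic gap, cover every $s$, and allow an unknown, nonsmooth design.

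This article contributes three things. First, we find the exact minimax rate for FNA under a compatible correlation, including the transition as $\rho\to0$. Second, we find the exact rate for the negative half of the curve when compatibility is not assumed. There the curve is harder to estimate than the sharp bound that it was meant to simplify. Third, we show that the usual $n^{-1/4}$ condition on the regression estimates does not ensure asymptotic normality, and we give a repair.

Section 2 sets up the problem, and Section 3 states the rates. Section 4 constructs the estimators, and Section 5 discusses limitations. The Supplementary Material contains all proofs.

## 2. Setup

### 2.1. Notation

We observe $n$ independent copies of $(X,A,Y)$, where $A\in\{0,1\}$, $Y=Y^A$, and the potential outcomes $Y^0,Y^1$ are binary. The value one is favorable, so $\mathrm{FNA}=\mathbb P(Y^0=1,Y^1=0)$. Let
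$$e(x)=\mathbb P(A=1\mid X=x),\qquad \mu_a(x)=\mathbb E(Y\mid X=x,A=a).$$
Write $\sigma(u)=\sqrt{u(1-u)}$ and $\sigma_a=\sigma(\mu_a)$. We often omit the argument $x$.

**Assumption 1.** $(Y^0,Y^1)$ is independent of $A$ given $X$, and $\epsilon<e(X)<1-\epsilon$ for a constant $\epsilon\in(0,1/2)$. Moreover, $0<\mu_a(X)<1$ almost surely for $a=0,1$.

The last requirement ensures that the conditional correlation is defined.

**Assumption 2.** $X$ has a density on $[0,1]^d$ with values in $[\epsilon,1/\epsilon]$. With $\ell=\lceil s\rceil-1$, the derivatives of $\mu_0,\mu_1$ of orders $1,\dots,\ell$ are bounded by $B$, and those of order $\ell$ are $(s-\ell)$-Hölder with constant $B$.

Here $s,B>0$ are arbitrary. Let $\mathcal P$ be the set of observed-data laws satisfying both assumptions. The minimax risk of a functional $\beta$ over a class $\mathcal Q$ is
$$R_n(\beta,\mathcal Q)=\inf_{\hat\beta}\sup_{\mathbb P\in\mathcal Q}\mathbb E|\hat\beta-\beta(\mathbb P)|.$$
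The constants $c,C$, and those in $\lesssim$ and $\asymp$, depend only on $(s,d,B,\epsilon)$ unless stated otherwise. All bounds are for sufficiently large $n$.

### 2.2. Causal Estimands

By Proposition 2 of Wu et al. (2024), binary variables with means $\mu_0,\mu_1$ can have correlation $\rho$ exactly when
$$-\min\{\mu_0\mu_1,(1-\mu_0)(1-\mu_1)\}\le\rho\sigma_0\sigma_1\le\min\{\mu_0(1-\mu_1),\mu_1(1-\mu_0)\}.\tag{1}$$
We call $\rho$ *compatible* if (1) holds almost surely. Their Assumption 3 requires this of the endpoints of the correlation range. Let $\mathcal P_\rho\subseteq\mathcal P$ contain the laws with which $\rho$ is compatible, so that $\mathcal P_0=\mathcal P$.

The sensitivity curve and its main ingredient are
$$\beta_\rho=\mathbb E\max\{\mu_0(1-\mu_1)-\rho\sigma_0\sigma_1,\,0\},\qquad \gamma=\mathbb E(\sigma_0\sigma_1).$$
We have $\beta_\rho=\beta_0-\rho\gamma$ if $\rho$ is compatible or if $\rho\le0$. When the conditional correlation equals $\rho$, FNA equals $\beta_\rho$. When it lies between compatible values $\rho_l$ and $\rho_u$, the sharp bounds on FNA are $[\beta_{\rho_u},\beta_{\rho_l}]$.

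**Lemma 1.** If $0<\mu_0,\mu_1<1$ and (1) holds, then $|\rho|\sigma_1\le\sigma_0$ and $|\rho|\sigma_0\le\sigma_1$.

### 2.3. The Existing Estimator

Take estimates $\hat e,\hat\mu_0,\hat\mu_1$ with values in $(0,1)$. Put $\hat\sigma_a=\sigma(\hat\mu_a)$, $Z_1=A(Y-\hat\mu_1)/\hat e$ and $Z_0=(1-A)(Y-\hat\mu_0)/(1-\hat e)$. For a positive function $t$ of $X$, define
$$\begin{aligned}\hat\varphi(t)={}&\hat\mu_0(1-\hat\mu_1)+(1-\hat\mu_1)Z_0-\hat\mu_0Z_1\\&-\frac\rho2\Big[t\{\hat\sigma_0^2+(1-2\hat\mu_0)Z_0\}+t^{-1}\{\hat\sigma_1^2+(1-2\hat\mu_1)Z_1\}\Big].\end{aligned}\tag{2}$$
For $\rho\le0$, the estimator of Wu et al. (2024) is the cross-fitted average of $\hat\varphi(\hat\sigma_1/\hat\sigma_0)$. Let $\varphi$ be the same expression at the true functions. Its variance is the efficiency bound. It is uniformly bounded over $\mathcal P$, because the conditional variance of $Z_a$ contains a factor $\sigma_a^2$ that cancels the denominator.

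Their Theorem 3 states asymptotic normality when $\|\hat\mu_a-\mu_a\|_2=o_{\mathbb P}(n^{-1/4})$ and a product condition involving $\hat e$ holds. Its Taylor expansion is valid when the regressions and their estimates stay away from zero and one. Without such a restriction, the conclusion can fail.

**Example 1.** Let $X$ be uniform on $[0,1]$, $e=\hat e=1/2$, and $\mu_0(x)=1-\mu_1(x)=x^2/2$. Every $\rho\in[-1,0)$ is compatible. Take $\hat\mu_0=\mu_0+n^{-0.3}$ and $\hat\mu_1=\mu_1-4n^{-0.3}$. The rate conditions hold and the estimator has variance $O(1/n)$. However, its bias is at least of order $n^{-0.45}$; see Section S1.2.

The next section shows that the obstacle is not specific to this estimator.

## 3. Minimax Rates for the Bounds on FNA

The rates are expressed through
$$\Delta_n=n^{-s/(s+d)}(\log n)^{-(s+2d)/(s+d)}.$$

### 3.1. A Compatible Correlation

**Theorem 1.** Fix $\bar\rho\in(0,1)$. With constants that may also depend on $\bar\rho$,
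$$R_n(\beta_\rho,\mathcal P_\rho)\asymp n^{-1/2}+\min\{\Delta_n,\ |\rho|\Delta_n^{1/2}\}$$
holds uniformly over

(a) $\Delta_n^{1/2}\le|\rho|\le\bar\rho$, for every $s>0$;

(b) all $|\rho|\le\bar\rho$, if $s>d/2$.

The lower bound holds even if $X$ is known to be uniform and $e\equiv1/2$.

**Corollary 1.** For fixed $0<|\rho|<1$, $\beta_\rho$ can be estimated at the root-$n$ rate uniformly over $\mathcal P_\rho$ if and only if $s\ge d$.

A weak correlation offers no protection. The full cost $\Delta_n$ is incurred once $|\rho|$ reaches $\Delta_n^{1/2}$, which tends to zero. Randomization does not help either, since the rate is the same in a trial and in an observational study with an arbitrary propensity score satisfying overlap.

### 3.2. The Curve without Compatibility

A sensitivity analysis usually scans a range of $\rho$ without checking (1). For example, the curve in the application of Wu et al. (2024) begins at $\rho=-0.450$.

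**Theorem 2.** For every $s>0$,
$$R_n(\gamma,\mathcal P)\asymp\Delta_n^{1/2}.$$
For fixed $\rho\in[-1,0)$, we also have $R_n(\beta_\rho,\mathcal P)\asymp\Delta_n^{1/2}$, with constants that may depend on $\rho$. The lower bounds hold even if $X$ is known to be uniform and $e\equiv1/2$.

The exponent of $n$ is now $s/(2s+2d)$, so no finite smoothness gives a root-$n$ rate.

For $\rho<0$, the sharp upper bound on FNA when the correlation is at least $\rho$ is
$$U_\rho^\sharp=\mathbb E\min\{\mu_0(1-\mu_1)-\rho\sigma_0\sigma_1,\ \mu_0,\ 1-\mu_1\}$$
(Wu et al., 2024, Theorem 1). The curve $\beta_\rho$ omits the minimum, which makes its integrand look smoother. But the minimum removes exactly the region where the square root is steep.

**Proposition 1.** For $\rho\in[-1,0)$, the integrand of $U^\sharp_\rho$ is $3/2$-Lipschitz in each of $\mu_0$ and $\mu_1$. Hence $R_n(U^\sharp_\rho,\mathcal P)\lesssim n^{-s/(2s+d)}$.

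Thus $U^\sharp_\rho$ is at least as tight as $\beta_\rho$, and it can be estimated at a polynomially faster rate.

### 3.3. Comparison and Illustration

The table compares the rates in a trial with uniform covariates. Its first row is the classical rate for quadratic functionals (Bickel and Ritov, 1988; Robins et al., 2008).

| Correlation | Minimax rate for $\beta_\rho$ | Root-$n$ estimation |
|---|---|---|
| $\rho=0$ | $n^{-1/2}+n^{-4s/(4s+d)}$ | $s\ge d/4$ |
| $\rho\in(-1,1)\setminus\{0\}$, compatible | $n^{-1/2}+\Delta_n$ | $s\ge d$ |
| $\rho<0$, unrestricted | $\Delta_n^{1/2}$ | never |

**Example 2.** Take $d=3$ and $s=2$. The regressions can be estimated at the rate $n^{-2/7}$, which meets the $n^{-1/4}$ condition. Apart from logarithms, the three rates in the table are nevertheless $n^{-1/2}$, $n^{-2/5}$ and $n^{-1/5}$.

## 4. Estimation of the Bounds on FNA

Both constructions below use the Hellinger distance between Bernoulli laws,
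$$H^2(u,v)=(\sqrt u-\sqrt v)^2+(\sqrt{1-u}-\sqrt{1-v})^2.$$

### 4.1. Rate-Optimal Estimators

Let $M=\lceil\log n\rceil$. Divide $[0,1]^d$ into cubes $Q$, called cells, of side $h\asymp(M/n)^{1/(s+d)}$, and put $\delta=h^s$. Then
$$nh^d\delta\asymp M,\qquad \Delta_n\asymp\delta/M^2.\tag{3}$$
Write $\mathrm{av}_Q$ for the Lebesgue average over $Q$. Polynomials in $x$ will have degree at most $\ell$, and $q$ denotes the dimension of their space.

Reserve half of the data as an *evaluation sample*. From the other half, take disjoint samples with independent Poisson sizes: a *pilot sample* and an *auxiliary sample*, each of mean size $n/8$, and $M$ *folds*, each of mean size $n/(8M)$. The data run out with probability at most $e^{-cn}$. We truncate all final estimates to $[0,1]$, so this event can be ignored. Observations in different samples, arms or cubes are then independent.

**Step 1: a band for the regressions.** The pilot sample locates each regression within a band whose width follows the local variance.

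**Lemma 2.** The pilot sample yields functions $\hat\mu_0,\hat\mu_1$, polynomial on each cell with values in $(0,1)$, and a function $w>0$ such that
$$\delta\le w^2\lesssim\delta^{1/2},\qquad \mathrm{av}_Q\,w^2\lesssim\delta\quad\text{for every }Q.$$
On an event $\mathcal E$ of probability at least $1-4/n$, for both arms and all $x$,
$$|\sigma_a-\hat\sigma_a|\le H(\mu_a,\hat\mu_a)\le w,\qquad|\mu_a-\hat\mu_a|\le w(\hat\sigma_a+w).$$

We require $w^2\lesssim\delta$ only on average. This lets us treat high smoothness, where a regression can nearly vanish in one part of a cell and be much larger in another. In Steps 2–4, expectations are conditional on a pilot sample in $\mathcal E$.

**Step 2: weighted fits at many scales.** Put $r_a=\mu_a-\hat\mu_a$ and $\nu_a=(\hat\sigma_a+w)^2$. Let $\kappa=\min\{\delta^{-1/8},h^{-d/8}\}$, and let $J\asymp\log n$ be the largest integer with $2^{J(d+2s)}\le\kappa$.

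Fix $x$, an arm $a$, a fold $i$ and a level $j$. Take the observations of that arm and fold in the dyadic subcube of side $2^{-j}h$ containing $x$. Regress $Y-\hat\mu_a(X)$ on polynomials with weights $1/\nu_a(X)$, after adding one artificial observation at $x$ with response zero. Denote the fitted value at $x$ by $\hat r^{(i)}_{aj}(x)$. Adding the target point to the design is a device from sequential prediction (Azoury and Warmuth, 2001; Forster and Warmuth, 2002).

**Lemma 3.** There is a function $\omega\ge w$, computable from the pilot sample, with $\omega\lesssim1$ and $\mathrm{av}_Q\,\omega^2\lesssim\delta$ for every $Q$, such that the following holds. With $S_a=\hat\sigma_a+\omega$ and $W_a=\omega S_a$, for all $x$ and $0\le j\le J$,
$$|\mathbb E\hat r^{(i)}_{aj}-r_a|\lesssim2^{-js/2}W_a,\qquad\mathbb E(\hat r^{(i)}_{aj})^2\lesssim2^{j(d+s)}W_a^2.$$

**Step 3: powers of the residual.** Let $y_a=r_a/W_a\in[-1,1]$. Define $\xi^{(i)}_{aj}=(\hat r^{(i)}_{aj}-\hat r^{(i)}_{a,j-1})/W_a$, where $\hat r^{(i)}_{a,-1}=0$. For $1\le k\le M$, estimate $y_a^k$ by
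$$\hat y_{ak}=\sum_{\substack{j_1,\dots,j_k\ge0\\ j_1+\dots+j_k\le J}}\ \prod_{i=1}^k\xi^{(i)}_{aj_i},$$
and set $\hat y_{a0}=1$.

**Lemma 4.** There is a constant $C_1\ge2$ such that, for $0\le k\le M$,
$$|\mathbb E\hat y_{ak}-y_a^k|\le C_1^k2^{-Js/4},\qquad(\mathbb E\hat y_{ak}^2)^{1/2}\le C_1^k2^{J(d+s)}.$$

Joint restrictions on the resolutions of several factors are familiar for functionals of fixed degree (Kerkyacharian and Picard, 1996; Robins et al., 2008). Here the restriction permits a degree of order $\log n$, which gives the exact logarithmic factor.

**Step 4: approximation of the standard deviation.** As in Han et al. (2020a), we approximate the two square roots separately. To exploit Lemma 1, we need an error that decreases away from the singularity.

**Lemma 5.** Let $v\in(0,1)$, $0<\omega\lesssim1$, $S=\sigma(v)+\omega$, $W=\omega S$ and $K\ge2$. There are a number $b$ and a polynomial $P(y)=\sum_{k=0}^Kp_ky^k$ such that
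$$|b|\lesssim1/S,\qquad\sum_k|p_k|\le C_2^K\omega^2/S$$
for a constant $C_2\ge2$, and, for all $u\in[0,1]$ with $|u-v|\le W$,
$$\Big|\sigma(u)-\sigma(v)-b(u-v)-P\Big(\frac{u-v}W\Big)\Big|\lesssim\frac{(\omega/K)^2}{\sigma(u)+\omega/K}.$$

Let $K\asymp\log n$ be the largest integer not exceeding $M$ with $(C_1C_2)^K\le2^{Js/8}$. Apply Lemma 5 at each $x$ with $v=\hat\mu_a(x)$, obtaining $b_a$ and $P_a(y)=\sum_kp_{ak}y^k$. Put
$$\hat N_a=\sum_{k=0}^Kp_{ak}\hat y_{ak},\qquad\hat D_a=b_aW_a\hat y_{a1}+\hat N_a.$$

Finally, use the auxiliary sample to fit each $\mu_a$ by unweighted polynomial least squares on cubes of side $h_*\asymp(M^2/n)^{1/d}$. Call the fit $\tilde\mu_a$. Set it to zero on a cube unless the Gram matrix, in coordinates rescaled to the unit cube, has all eigenvalues in $[cM^2,CM^2]$ for suitable constants. With $\mathbb P_n$ denoting the average over the evaluation sample, define
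$$\hat\beta_0=\mathbb P_n\{\tilde\mu_0(1-\tilde\mu_1)\},\qquad\hat\gamma=\mathbb P_n\{(\hat\sigma_0+\hat D_0)(\hat\sigma_1+\hat D_1)\},$$
$$\hat\beta^*_\rho=\hat\beta_0-\rho\,\mathbb P_n\Big[\hat\sigma_0\hat\sigma_1+\sum_{a=0}^1\hat\sigma_{1-a}\{b_a(\tilde\mu_a-\hat\mu_a)+\hat N_a\}+\hat D_0\hat D_1\Big].\tag{4}$$

**Theorem 3.** (a) Uniformly over $\mathcal P$,
$$\mathbb E|\hat\beta_0-\beta_0|\lesssim n^{-1/2}+h_*^s,\qquad\mathbb E|\hat\gamma-\gamma|\lesssim\Delta_n^{1/2}.$$

(b) Uniformly over $\rho\in[-1,1]$ and $\mathcal P_\rho$,
$$\mathbb E|\hat\beta^*_\rho-\beta_\rho|\lesssim n^{-1/2}+\Delta_n.$$

These estimators use $(s,B,\epsilon)$, but they estimate neither the propensity score nor the covariate density.

### 4.2. Asymptotic Normality

When the regressions can be estimated well in Hellinger distance, a small change to (2) suffices. We now allow a specified function $\rho(x)$, with target
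$$\beta=\mathbb E\{\mu_0(1-\mu_1)-\rho(X)\sigma_0\sigma_1\}.$$
Guided by Lemma 1, let $\hat t$ be $\hat\sigma_1/\hat\sigma_0$ truncated to $[|\rho|,1/|\rho|]$, with no truncation where $\rho=0$. Let $\check\beta$ be the cross-fitted average of $\hat\varphi(\hat t)$ over a fixed number of equal folds.

**Condition 1.** In each fold, $\epsilon\le\hat e\le1-\epsilon$ and $\|\hat e-e\|_2=o_{\mathbb P}(1)$. For $a=0,1$,
$$\|\hat e-e\|_2\|\hat\mu_a-\mu_a\|_2+\|H(\hat\mu_a,\mu_a)\|_2^2=o_{\mathbb P}(n^{-1/2}).$$

**Theorem 4.** Suppose that Assumption 1 and Condition 1 hold and that $\rho(x)$ is compatible. Then $\sqrt n(\check\beta-\beta)$ converges in distribution to $N(0,\operatorname{Var}\varphi)$. The sample variance of $\hat\varphi(\hat t)$ is consistent for $\operatorname{Var}\varphi$.

Theorem 4 covers both signs of the correlation, with no margin condition and no positive lower bound on $\sigma_a$. In a trial satisfying Assumption 2, the estimates of Lemma 2 meet Condition 1 whenever $s>d$. By Corollary 1, no method is uniformly root-$n$ when $s<d$ and $\rho$ is a constant with $0<|\rho|<1$.

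## 5. Discussion

The correlation between potential outcomes affects both the value of FNA and how well that value can be learned. The slow rates come from outcomes that are nearly certain given the covariates. Where such outcomes are plausible, our results suggest retaining the Fréchet–Hoeffding truncation when compatibility is doubtful. When compatibility is assumed, they suggest truncating the ratio of standard deviations and judging the regressions by Hellinger loss.

Several cases are left open. We have not determined the exact rate of $\beta_\rho$ for $\rho>0$ without compatibility, where the integrand has a kink. Theorem 1 does not cover $|\rho|\to1$, or $|\rho|<\Delta_n^{1/2}$ when $s\le d/2$. The estimators of Section 4.1 serve to establish the rates and do not adapt to unknown smoothness. The estimator of Section 4.2 is the one intended for practice, although we have not studied it numerically.

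# Supplementary Material

## S1. Additional Results

### S1.1. The Hellinger Distance

For $u,v\in[0,1]$,
$$(u-v)^2+\{\sigma(u)-\sigma(v)\}^2\le H^2(u,v)\le2|u-v|,\qquad H^2(u,v)\asymp\frac{(u-v)^2}{\sigma^2(v)+|u-v|}.\tag{S1}$$
For the first inequality, write $u=\sin^2\vartheta$ and $v=\sin^2\vartheta'$ with angles in $[0,\pi/2]$. Its two sides are $\sin^2(\vartheta-\vartheta')$ and $4\sin^2\{(\vartheta-\vartheta')/2\}$. The second inequality follows from $(\sqrt u-\sqrt v)^2\le|u-v|$. The last relation follows from $(\sqrt u+\sqrt v)^2\asymp v+|u-v|$, its analogue for $1-u$ and $1-v$, and $\min(v,1-v)\asymp\sigma^2(v)$.

### S1.2. The Bias of the One-Step Estimator

Suppose that $\hat e=e$, and put $r_a=\mu_a-\hat\mu_a$. Since $\hat\sigma_a^2+(1-2\hat\mu_a)r_a=\sigma_a^2+r_a^2$, equation (2) gives
$$\mathbb E\{\hat\varphi(t)\mid X\}-\{\mu_0(1-\mu_1)-\rho\sigma_0\sigma_1\}=r_0r_1-\frac\rho2\Big\{\frac{(t\sigma_0-\sigma_1)^2}t+tr_0^2+\frac{r_1^2}t\Big\}.\tag{S2}$$

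In Example 1, let $\zeta=n^{-0.3}$. Then $r_0r_1=-4\zeta^2$, and the remaining contribution to (S2) is nonnegative. The event $\zeta/2\le\mu_0\le\zeta$ has probability of order $\zeta^{1/2}$. On it, $\sigma_0^2=\sigma_1^2\asymp\zeta$ and $2\le t^2\le4$, where $t=\hat\sigma_1/\hat\sigma_0$. The bias is therefore at least $c|\rho|\zeta^{3/2}-4\zeta^2$. Both $t$ and $1/t$ are uniformly bounded on $[0,1]$, so the variance is $O(1/n)$.

## S2. Proofs

### S2.1. Proof of Lemma 1

If $\mu_1\ge\mu_0$, then $\mu_0(1-\mu_1)\le\sigma_0^2$. Otherwise, $\mu_1(1-\mu_0)\le\sigma_0^2$. For $\rho\ge0$, (1) thus gives $\rho\sigma_0\sigma_1\le\sigma_0^2$. Exchanging the arms gives the other inequality. Replacing $\mu_1$ by $1-\mu_1$ handles $\rho<0$. ∎

### S2.2. Proof of Theorems 1 and 2

The upper bounds follow from Theorem 3, which is proved independently below. Use $\hat\beta^*_\rho$ for Theorem 1(a), and $\hat\gamma$ or $\hat\beta_0-\rho\hat\gamma$ for the remaining cases. Note that $h_*^s=o(\Delta_n)$ always, and $h_*^s=o(n^{-1/2})$ if $s>d/2$.

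For the lower bounds, let $X$ be uniform and $e\equiv1/2$. Constants may depend on $\bar\rho$.

*The parametric term.* For $\rho\ge0$, take $\mu_0=\mu_1\equiv u$, so that $\beta_\rho=(1-\rho)u(1-u)$. For $\rho<0$, take $\mu_0=1-\mu_1\equiv u$, so that $\beta_\rho=u^2+|\rho|u(1-u)$. These laws belong to $\mathcal P_\rho$. The samples generated by $u=1/4$ and $u=1/4+n^{-1/2}$ have bounded Kullback–Leibler divergence. The two-point bound gives risk $\gtrsim n^{-1/2}$. For Theorem 1, we may therefore assume
$$\min\{\Delta_n,|\rho|\Delta_n^{1/2}\}\ge n^{-1/2}.\tag{S3}$$

*Two priors with equal moments.* Let $m=3M$. Partial fractions define a signed measure $\tau$ on $\{0,1/2,1^2,2^2,\dots,m^2\}$ through
$$\int\frac{d\tau(\theta)}{z+\theta}=G(z):=\frac1{z(z+1/2)\prod_{j=1}^m(1+z/j^2)}.$$
Since $G(z)=O(z^{-m-2})$ at infinity, $\tau$ annihilates all polynomials of degree at most $m$. The residues give $\tau(\{0\})=2$ and
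$$|\tau(\{j^2\})|=\frac{2\,(m!)^2}{(m-j)!\,(m+j)!\,(j^2-1/2)}\le\frac4{j^2}.$$
The positive and negative parts of $\tau$ have equal mass. One of them omits the point $1/2$, so this mass is less than $9$. Normalize the two parts to probability measures $\pi_+$ and $\pi_-$. We will also use that $G>0$ on $(0,\infty)$, and that $G\ge c$ on $[1,2]$ because $\prod_j(1+z/j^2)\le e^{2z}$.

*The regressions.* Suppose first that $\rho\ge0$. Put $b=c_0\delta/m^2\asymp\Delta_n$ for a small constant $c_0$, and define $b'$ by
$$\frac{b'}{1-b'}=\min\Big\{\frac b{\rho^2(1-b)},\ \frac13\Big\},$$
with $b'=1/4$ if $\rho=0$. Then $b'\asymp\min\{b/\rho^2,1\}$. Since $\rho\le\bar\rho<1$, we also have $b'\ge(1+2c_1)b$ for a constant $c_1\in(0,1)$.

Let $\psi$ be a smooth function with values in $[0,1]$, supported inside the unit cube and equal to one on $[1/4,3/4]^d$. Let $\psi_Q$ be its rescaled copy on $Q$. Set
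$$\mu_0=b+f,\qquad\mu_1=b'+f,\qquad f=b\sum_Q\theta_Q\psi_Q,$$
where the $\theta_Q$ are independent, all drawn from $\pi_+$ or all drawn from $\pi_-$.

As $b\theta_Q\le c_0h^s$, Assumption 2 holds for small $c_0$. Moreover, $0<\mu_0\le\mu_1\le1/2$. The logit is concave on $(0,1/2]$, so
$$\frac{\mu_0(1-\mu_1)}{\mu_1(1-\mu_0)}\ge\frac{b(1-b')}{b'(1-b)}\ge\rho^2.$$
This is (1). Both priors are therefore supported on $\mathcal P_\rho$.

*The mixtures are close.* Condition on all $(X_i,A_i)$, and consider a cell containing $N$ observations. The joint probability vector of their outcomes is a polynomial in $\theta_Q$. Its coefficient of degree $k$ has $\ell_1$ norm at most $\binom Nk(2b)^k$. The moments agree up to order $m$, so the total variation distance between the two mixtures in this cell is at most
$$\sum_{k>m}\binom Nk(2c_0\delta)^k.$$
Now $\mathbb E\binom Nk\le(\mathrm e\,nh^d/k)^k$. By (3), the expectation of the sum is at most $2^{-m}\le n^{-2}$ for small $c_0$. The cells are conditionally independent and number at most $n$. The two mixture laws of the whole sample are thus within $1/n$ in total variation.

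*The targets are separated.* For $t\ge0$, the Stieltjes transform of the semicircle law gives
$$\sqrt{(b+t)(b'+t)}=t+\frac{b+b'}2-\frac1\pi\int_b^{b'}\frac{\sqrt{(z-b)(b'-z)}}{z+t}\,dz.$$
Put $t=b\theta p$ with $p\in(0,1]$ and integrate against $\tau$. The affine terms vanish, leaving
$$-\int\sqrt{(b+b\theta p)(b'+b\theta p)}\,d\tau(\theta)=\frac1{\pi bp}\int_b^{b'}\sqrt{(z-b)(b'-z)}\;G\Big(\frac z{bp}\Big)dz.\tag{S4}$$
This is nonnegative, and the left side is zero at $p=0$. At $p=1$, restricting the integral to $[b,(1+c_1)b]$ shows that it is $\gtrsim\sqrt{bb'}$.

We have $\sqrt{\mu_0\mu_1}\le(1+m^2)\sqrt{bb'}$ and $f\le c_0\delta$. Hence, uniformly,
$$\sigma_0\sigma_1=\sqrt{(1-b)(1-b')}\,\sqrt{\mu_0\mu_1}+O(\delta m^2\sqrt{bb'}),$$
and the last term is $o(\sqrt{bb'})$. Integrate (S4) over $x$, with $p=\psi_Q(x)$ on $Q$. It follows that the two prior means of $\gamma$ differ by at least $c\sqrt{bb'}$. By independence across cells, its prior standard deviations are $O(h^{d/2}m^2\sqrt{bb'})=o(\sqrt{bb'})$.

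The contribution of each cell to $\beta_0$ is quadratic in $\theta_Q$. So $\beta_0$ has the same mean under both priors, and its prior standard deviations are $O(h^{d/2}\delta)=o(n^{-1/2})$ by (3). The prior means of $\beta_\rho$ therefore differ by at least a constant times
$$\rho\sqrt{bb'}\asymp\min\{\Delta_n,\rho\Delta_n^{1/2}\}.$$
By (S3), its prior standard deviations are of smaller order.

*Conclusion.* Any estimator defines a test that selects the nearer prior mean. The two error probabilities sum to at least $1-1/n$. By Chebyshev's inequality, the target lies within a quarter of the separation from its prior mean with probability tending to one. Under one of the priors, the estimator therefore errs by at least a quarter of the separation with probability at least $1/2-o(1)$. This proves Theorem 1 for $\rho\ge0$.

For $\rho<0$, use the construction for $|\rho|$ and replace $\mu_1$ by $1-\mu_1$. This maps $\mathcal P_{|\rho|}$ to $\mathcal P_\rho$ and preserves $\gamma$ and the total variation distance. The statements about $\beta_0$ remain true.

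For Theorem 2, use $b'=1/4$. The separation in $\gamma$ is then $\gtrsim\Delta_n^{1/2}$, and that in $\beta_\rho=\beta_0-\rho\gamma$ is $\gtrsim|\rho|\Delta_n^{1/2}$. The same testing argument applies. Corollary 1 follows because $\Delta_n=O(n^{-1/2})$ exactly when $s\ge d$. ∎

### S2.3. Proof of Proposition 1

The integrand is continuous on $[0,1]^2$ and is a minimum of smooth functions on $(0,1)^2$. Where its first entry is smallest, (1) holds. By Lemma 1, the derivative of that entry with respect to $\mu_a$ is then bounded in absolute value by $1+|\rho|\sigma_{1-a}/(2\sigma_a)\le3/2$. The other entries have derivatives bounded by one. This proves the Lipschitz property.

Fit each $\mu_a$ by piecewise polynomial least squares on cubes of side $\asymp n^{-1/(2s+d)}$, and truncate the fits to $[0,1]$. Their mean absolute error is $O(n^{-s/(2s+d)})$. Plug them in and average over an independent sample. ∎

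### S2.4. Proof of Lemma 2

Fix an arm and a cell $Q$, and omit the arm index. Let $\mathcal N$ be the set of polynomials with values in $[\delta,1-\delta]$ on $Q$ whose coefficients, in rescaled coordinates, lie in $\delta\mathbb Z$. Then $|\mathcal N|\le n^C$. Shrinking a Taylor polynomial of $\mu$ toward $1/2$ by a factor $1-C\delta$ and rounding its coefficients gives $g^*\in\mathcal N$ with $|g^*-\mu|\lesssim\delta$ on $Q$.

Let $\hat\mu$ maximize over $\mathcal N$ the Bernoulli likelihood $\Lambda$ of the pilot observations in this arm and cell. Their covariates form a Poisson process with intensity $\iota(x)\asymp n$. Therefore
$$\mathbb E\sqrt{\frac{\Lambda(g)}{\Lambda(\mu)}}=\exp\Big\{-\frac12\int_QH^2(g,\mu)\,\iota\Big\},\qquad\mathbb E\frac{\Lambda(\mu)}{\Lambda(g^*)}=\exp\Big\{\int_Q\frac{(\mu-g^*)^2}{\sigma^2(g^*)}\,\iota\Big\}\le e^{CM}.$$
Apply Markov's inequality to both, with a union bound over $g\in\mathcal N$. Since $\Lambda(\hat\mu)\ge\Lambda(g^*)$, we obtain $\int_QH^2(\hat\mu,\mu)\iota\lesssim M$ with probability at least $1-2n^{-2}$. Let $\mathcal E$ be the event that this holds for all cells and both arms. On $\mathcal E$, (3) and (S1) show that $g^*$ belongs to
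$$\mathcal G=\{g\in\mathcal N:\ \mathrm{av}_Q\,H^2(g,\hat\mu)\le C_3\delta\}$$
for a suitable constant $C_3$.

We next bound the envelope of $\mathcal G$, using the argument of Auerbach's lemma. Among the differences $g-\hat\mu$ with $g\in\mathcal G$, choose a basis $g_1-\hat\mu,\dots,g_{q'}-\hat\mu$ of their span with maximal absolute determinant. Here $q'\le q$. By Cramer's rule, every difference has coefficients in $[-1,1]$ in this basis. So $|g-\hat\mu|\le q\max_i|g_i-\hat\mu|$ pointwise.

The function $y^2/(\hat\sigma^2+y)$ increases in $y\ge0$, and grows by at most a factor $q^2$ when $y$ is multiplied by $q$. By (S1),
$$\max_{g\in\mathcal G}H^2(g,\hat\mu)\lesssim\sum_{i\le q'}H^2(g_i,\hat\mu).$$
The left side therefore has average $O(\delta)$ over $Q$.

For $g\in\mathcal G$, we also have $\mathrm{av}_Q(g-\hat\mu)^2\lesssim\delta$. Equivalence of norms on polynomials gives $\sup_Q|g-\hat\mu|\lesssim\delta^{1/2}$, and hence $\sup_QH^2(g,\hat\mu)\lesssim\delta^{1/2}$.

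Restore the arm index and define, on $Q$,
$$w^2=C_4\Big\{\delta+\sum_a\max_{g\in\mathcal G_a}H^2(g,\hat\mu_a)\Big\}.$$
The bounds on $w$ follow. On $\mathcal E$, the triangle inequality through $g^*$ and (S1) give, for large $C_4$,
$$H^2(\mu_a,\hat\mu_a)\le w^2,\qquad r_a^2\le w^2(\hat\sigma_a^2+|r_a|).$$
The second inequality implies $|r_a|\le w(\hat\sigma_a+w)$. ∎

### S2.5. Proof of Lemma 3

Omit the arm and fold indices. Let $X_1,\dots,X_N$ be the covariates in the subcube $R$ used by the fit, and set $X_0=x$. Let $\Pi$ be the orthogonal projection of $\mathbb R^{N+1}$ onto the vectors $\{p(X_k)/\nu(X_k)^{1/2}\}_{k=0}^N$, where $p$ is a polynomial. Put $l_k=\{\nu(x)/\nu(X_k)\}^{1/2}\Pi_{0k}$ and $\lambda=\Pi_{00}\in[0,1]$. Then $\hat r_j(x)=\sum_{k\ge1}l_k\{Y_k-\hat\mu(X_k)\}$, and
$$\sum_{k\ge1}l_kp(X_k)=(1-\lambda)p(x),\qquad\sum_{k\ge1}l_k^2\nu(X_k)\le\lambda\nu(x).\tag{S5}$$
With the convention $0/0=0$, the leverage equals
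$$\lambda=\sup_p\frac{p(x)^2/\nu(x)}{\sum_{k=0}^Np(X_k)^2/\nu(X_k)}.$$
It therefore cannot increase when points are added.

*The function $\omega$.* The covariates form a Poisson process with intensity at least $\iota_0=\epsilon^2n/(8M)$. Let $\bar\lambda_j(x)$ be the expectation of $\lambda$ under the constant intensity $\iota_0$. It is computable from the pilot sample, and monotonicity gives $\mathbb E\lambda\le\bar\lambda_j(x)$.

By the Mecke formula for Poisson processes, $\iota_0\int_R\bar\lambda_j$ is the expected sum of the leverages of the points of that process in $R$. This sum is the trace of a projection of rank at most $q$. Summing over subcubes and using (3) gives $\mathrm{av}_Q\bar\lambda_j\lesssim2^{jd}\delta$. Define
$$\omega^2=w^2+\sum_{a=0}^1\sum_{j=0}^J2^{-j(d+s)}\bar\lambda_{aj}.$$
Then $\omega\lesssim1$, $\mathrm{av}_Q\omega^2\lesssim\delta$, $\bar\lambda_j\le2^{j(d+s)}\omega^2$ and $\omega^2\nu\le W^2$.

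*The moments.* Let $p$ be the Taylor polynomial of $r$ at $x$. Because $\hat\mu$ is polynomial on the cell, $|r-p|\lesssim2^{-js}\delta$ on $R$. By (S5), the mean of $\hat r_j(x)$ given the covariates is
$$(1-\lambda)r(x)+T,\qquad T=\sum_{k\ge1}l_k(r-p)(X_k).$$
The Cauchy–Schwarz inequality and $\nu\ge\delta$ give $T^2\lesssim\lambda\nu(x)N2^{-2js}\delta$.

Since $\mathbb E(\lambda\mid N)$ is nonincreasing in $N$, we have $\mathbb E(\lambda N)\le\mathbb E\lambda\,\mathbb EN$. Also $\mathbb EN\lesssim2^{-jd}/\delta$ by (3). Hence
$$\mathbb ET^2\lesssim2^{-js}W^2.$$
For the shrinkage term, Lemma 2 and the choice of $J$ give
$$|r|\,\mathbb E\lambda\le2^{j(d+s)}\omega^2w\,\nu^{1/2}\lesssim2^{j(d+s)}\delta^{1/4}W\le2^{-js/2}W.$$
These two bounds prove the bias claim.

Since $\sigma^2(\mu)\le\nu$, (S5) bounds the conditional variance of $\hat r_j(x)$ by $\lambda\nu(x)$. Its expectation is at most $2^{j(d+s)}W^2$. Together with $|r|\le W$ and the bound on $\mathbb ET^2$, this proves the second claim. ∎

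### S2.6. Proof of Lemma 4

Omit the arm index. Let $\bar\xi_j=\mathbb E\xi_j^{(i)}$ for $j\le J$, and let $\bar\xi_{J+1}=y-\sum_{j\le J}\bar\xi_j$. Lemma 3 gives $|\bar\xi_j|\le C2^{-js/2}$ for $0\le j\le J+1$.

Expand $y^k=(\sum_j\bar\xi_j)^k$. By independence of the folds, the terms with $j_1+\dots+j_k\le J$ sum to $\mathbb E\hat y_k$. The absolute values of the other terms sum to at most
$$2^{-Js/4}\Big(C\sum_{j\ge0}2^{-js/4}\Big)^k.$$
Minkowski's inequality, independence and Lemma 3 also give
$$(\mathbb E\hat y_k^2)^{1/2}\le\sum_{j_1+\dots+j_k\le J}\ \prod_iC2^{j_i(d+s)/2}\le2^{J(d+s)}\Big(C\sum_{j\ge0}2^{-j(d+s)/2}\Big)^k.\qquad∎$$

### S2.7. Proof of Lemma 5

*Case 1: $\sigma^2(v)\ge2W$.* Then $\sigma(v)\ge2\omega$, so $S\asymp\sigma(v)$. The function $z\mapsto\sigma(v+z)$ is analytic and bounded by $2\sigma(v)$ on the complex disc $|z|<\sigma^2(v)$. The coefficient of $y^k$ in $\sigma(v+Wy)$ is therefore at most $2\sigma(v)\{W/\sigma^2(v)\}^k$ in absolute value.

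Take $b=\sigma'(v)$, and let $P$ consist of the terms of degrees $2,\dots,K$. The ratio $W/\sigma^2(v)$ is at most $1/2$ and is $O(\omega/S)$. Hence $\sum|p_k|\lesssim\omega^2/S$, and the error is $O(2^{-K}\omega^2/S)$. This suffices because $\sigma(u)+\omega/K\lesssim S$.

*Case 2: $\sigma^2(v)<2W$.* Then $S\asymp\omega$, $W\asymp\omega^2$ and $\sigma^2(u)\le3W$. Consider the Fourier series
$$|\sin\vartheta|=\frac2\pi-\frac4\pi\sum_{k\ge1}\frac{\cos2k\vartheta}{4k^2-1}.$$
Its tail after $\lfloor K/2\rfloor$ terms is $O(1/K)$. Partial sums of $\cos2k\vartheta$ are bounded by $1/|\sin\vartheta|$, so summation by parts shows that the tail is also $O(K^{-2}/|\sin\vartheta|)$.

With $t=\sin^2\vartheta$, we have $\cos2k\vartheta=T_k(1-2t)$, where $T_k$ is the Chebyshev polynomial. The truncated series is thus a polynomial $F(t)$ of degree at most $K/2$. Its absolute coefficients sum to at most $C^K$, and
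$$|F(t)-\sqrt t|\lesssim\frac{K^{-2}}{\sqrt t+1/K},\qquad0\le t\le1.$$
Take $b=0$ and
$$P(y)=\sqrt{3W}\,F\Big(\frac{(v+Wy)(1-v-Wy)}{3W}\Big)-\sigma(v).$$
The argument of $F$ is a quadratic in $y$ with bounded coefficients. Therefore $\sum|p_k|\le C^K\omega\asymp C^K\omega^2/S$. The error bound follows by taking $t=\sigma^2(u)/(3W)$. ∎

### S2.8. Proof of Theorem 3

The complement of $\mathcal E$ contributes $O(1/n)$ to each risk. We condition on a pilot sample in $\mathcal E$, and write $\|\cdot\|$ for the conditional $L_2$ norm at a fixed $x$.

Each estimator has the form $\mathbb P_nF$ for a random function $F$ independent of the evaluation sample. If the target is $\int f\,d\mathbb P_X$, the mean absolute error is at most
$$\int|\mathbb EF-f|\,d\mathbb P_X+\operatorname{sd}\Big(\int F\,d\mathbb P_X\Big)+Cn^{-1/2}\Big(\int\|F\|^2d\mathbb P_X\Big)^{1/2}.\tag{S6}$$
If the restrictions of $F$ to the cubes $R$ of a grid of side $h'$ are independent, Minkowski's inequality gives
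$$\operatorname{sd}\Big(\int F\,d\mathbb P_X\Big)\lesssim(h')^{d/2}\max_R\,\mathrm{av}_R\operatorname{sd}\{F(x)\}.\tag{S7}$$

*Terms involving $\tilde\mu_a$.* Each expected Gram matrix has eigenvalues of order $M^2$. Bernstein's inequality, applied to its entries, shows that the eigenvalue condition fails with probability at most $e^{-cM^2}$. When it holds, the fit has $O(M^2)$ weights of size $O(M^{-2})$ and reproduces polynomials. So $\tilde\mu_a(x)$ is bounded, with bias $O(h_*^s)$ and variance $O(M^{-2})$.

The arms are independent, so the same bounds hold for $\tilde\mu_0(1-\tilde\mu_1)$. Since $h_*^{d/2}/M\asymp n^{-1/2}$, (S6) and (S7) prove the claim for $\hat\beta_0$. They also show that $\mathbb P_n\{g(\tilde\mu_a-\hat\mu_a)\}$ estimates $\int gr_a\,d\mathbb P_X$ with error $O(n^{-1/2}+h_*^s)$, for any bounded $g$ determined by the pilot sample.

*Polynomial terms.* Define $N_a=P_a(y_a)$ and $D_a=b_ar_a+N_a$. By Lemma 5,
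$$\hat\sigma_a+D_a=\sigma_a+\varepsilon_a,\qquad|\varepsilon_a|\lesssim\frac{(\omega/K)^2}{\sigma_a+\omega/K}\le\frac\omega K.\tag{S8}$$
In particular, $|D_a|\lesssim\omega$. Lemma 4, the choice of $K$, and $2^{-Js/8}\lesssim K^{-2}$ give
$$|\mathbb E\hat N_a-N_a|\lesssim\frac{\omega^2}{S_aK^2},\qquad\|\hat N_a\|\lesssim\frac{\kappa\omega^2}{S_a},\qquad|\mathbb E\hat D_a-D_a|\lesssim\frac\omega{K^2},\qquad\|\hat D_a\|\lesssim\kappa\omega.\tag{S9}$$
These estimates are independent across arms and cells.

*The estimator $\hat\gamma$.* Let $F=(\hat\sigma_0+\hat D_0)(\hat\sigma_1+\hat D_1)$. By (S8) and (S9),
$$|\mathbb EF-\sigma_0\sigma_1|\lesssim\omega/K,\qquad\|F-\hat\sigma_0\hat\sigma_1\|\lesssim\kappa^2\omega.$$
Recall that $\mathrm{av}_Q\omega^2\lesssim\delta$, $\kappa^2\le h^{-d/4}$ and $\kappa^4\delta\le1$. The three terms in (S6) are therefore $O(\delta^{1/2}/K)$, $O(h^{d/4}\delta^{1/2})$ and $O(n^{-1/2})$. Each is $O(\Delta_n^{1/2})$, which proves (a).

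*The estimator $\hat\beta_\rho^*$.* On $\mathcal P_\rho$, Lemmas 1 and 2 give
$$|\rho|\hat\sigma_{1-a}\le\sigma_a+\omega\le2S_a.\tag{S10}$$
The bracket in (4) estimates, term by term,
$$\hat\sigma_0\hat\sigma_1+\sum_a\hat\sigma_{1-a}(b_ar_a+N_a)+D_0D_1=(\sigma_0+\varepsilon_0)(\sigma_1+\varepsilon_1).$$
By (S8) and Lemma 1,
$$|\rho|\,|(\sigma_0+\varepsilon_0)(\sigma_1+\varepsilon_1)-\sigma_0\sigma_1|\le\sigma_0|\varepsilon_0|+\sigma_1|\varepsilon_1|+|\varepsilon_0\varepsilon_1|\lesssim\frac{\omega^2}{K^2}.$$
The integral of this approximation error is $O(\Delta_n)$.

The term $\hat\sigma_0\hat\sigma_1$ contributes an estimation error $O(n^{-1/2})$. By (S10), the functions $\rho\hat\sigma_{1-a}b_a$ are bounded. The linear terms therefore contribute $O(n^{-1/2}+h_*^s)$, as does $\hat\beta_0$.

What remains is $F=\rho(\sum_a\hat\sigma_{1-a}\hat N_a+\hat D_0\hat D_1)$. By (S9), (S10) and independence of the arms, its pointwise bias is $O(\omega^2/K^2)$ and $\|F\|\lesssim\kappa^2\omega^2$. The three terms in (S6) are $O(\delta/K^2)$, $O(h^{d/4}\delta)$ and $O(n^{-1/2})$. The first two are $O(\Delta_n)$, and $h_*^s=o(\Delta_n)$. This proves (b). ∎

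### S2.9. Proof of Theorem 4

Condition on the training data for one fold, and write $H_a=H(\hat\mu_a,\mu_a)$. By Lemma 1, $\sigma_1/\sigma_0$ lies in the truncation interval. So $\hat t$ lies between $\sigma_1/\sigma_0$ and $\hat\sigma_1/\hat\sigma_0$. The product of $\hat t\sigma_0-\sigma_1$ and $\hat t\hat\sigma_0-\hat\sigma_1$ is then nonpositive, and (S1) gives
$$|\hat t\sigma_0-\sigma_1|\le\hat t|\sigma_0-\hat\sigma_0|+|\sigma_1-\hat\sigma_1|\le\hat tH_0+H_1.$$
Since $|\rho|\hat t\le1$ and $|\rho|/\hat t\le1$, the right side of (S2) is at most $2(H_0^2+H_1^2)$ in absolute value. The coefficients of $Z_0$ and $Z_1$ in (2) are bounded. Using $\hat e$ in place of $e$ therefore adds at most $C|\hat e-e|(|r_0|+|r_1|)$. By Condition 1, the bias of the fold average is $o_{\mathbb P}(n^{-1/2})$.

The variables $\hat\varphi(\hat t)$ and $\varphi$ are uniformly bounded. Because $\sigma_a>0$ almost surely, $\hat\varphi(\hat t)\to\varphi$ in probability, jointly over the training data and a new observation. Bounded convergence gives $\|\hat\varphi(\hat t)-\varphi\|_2=o_{\mathbb P}(1)$. Chebyshev's inequality within each fold now yields
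$$\check\beta-\beta=\frac1n\sum_{i=1}^n(\varphi_i-\beta)+o_{\mathbb P}(n^{-1/2}).$$
The central limit theorem gives the limit law. The same $L_2$ convergence, together with boundedness, gives consistency of the sample variance. ∎
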